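\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Z{{\mathbb Z}}
\def\n{{\vec{n}}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\D{{\mathcal D}}
\def\V{{\mathcal V}}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title[What finitely many trajectories tell]{Random walks sharing a random
environment:\\ What finitely many trajectories tell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: {\small We observe $k$ walks started at the origin in the same
iid random environment on a countable Abelian group. We assume that the range is
infinite, that some steps can never be undone, and that the environment does not
dictate every move. We show that the trajectories determine those moments of the
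environment whose degree in the irreversible steps is at most $\min(k,\kappa)$,
and nothing more. Here $\kappa$ is the supremum of the integers $j$ for which
$\sum_x\P(\mbox{one walk visits }x)^j$ diverges. For finitely many steps
generating $\Z^d$, $\kappa$ equals $\infty,3,2,1$ when $d=1$, $d=2$, $d=3$,
$d\geq4$. The main step is to prove, with no ellipticity or moment condition,
that $j$ walks in a common environment have infinitely many common sites exactly
when $j\leq\kappa$.}

\section{Introduction}

Several walkers leave the origin and move independently in one and the same iid
random environment. Their trajectories are recorded forever, but the environment
stays hidden. Does the second trajectory teach us anything that the first did
not? Does the tenth? Will enough of them reveal the law of the environment?

The case of one walker was treated by Adelman and Enriquez \cite{AE}. They single
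out the set $T$ of steps after which no return is possible. Call the
\emph{order} of a mixed moment of the transition probabilities at a site its
total degree in the steps of $T$. They prove that one trajectory with infinite
range determines exactly the moments of order at most 1. If $T$ has at most one
element, this gives the law of the environment. In general it does not. For a
directed walk, or a walk in a space-time iid environment, it gives only the mean.
Our questions therefore concern walks with irreversible steps.

A walker leaves a given site by a step of $T$ at most once, so one might expect
$k$ trajectories to give the moments of order at most $k$. Their joint \emph{law}
does. But to read these moments from one sample we need infinitely many sites
visited by all $k$ walkers. The difficulty is to decide when such sites exist.
Walkers in a common environment attract one another: two of them at the same site
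tend to take the same step, and a trap may collect several and release them
together.

We prove that this attraction makes no difference, unless the environment
dictates every move. Let $g(x)$ be the probability that one walker visits $x$.
Then $j$ walkers have infinitely many common sites if and only if
$\sum_xg(x)^j=\infty$ (Theorem \ref{meet}). If $\kappa$ is the supremum of these
$j$, it follows that $k$ trajectories tell the moments of order at most
$\min(k,\kappa)$ and nothing else (Theorem \ref{tell}). For finitely many steps
generating $\Z^d$, three trajectories tell as much as any finite number when
$d=2$, two do when $d=3$, and one does when $d\geq4$. We also obtain a necessary
and sufficient condition for the law of the environment to be identified. For
$k=1$ it decides the case card\,$T\geq2$, which is treated in \cite{AE} by
examples.

Other work on reconstruction, such as that of Gantert and Nagel \cite{GN} and of
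Diel and Lerasle \cite{DL}, uses one walk on $\Z$. Hass, Drillick, Corwin and
Corwin \cite{HDCC} argue that the extremes of a large cloud of walkers measure
the variance of the local drift of a space-time environment. Intersections of two
walks in a common environment on $\Z^d$ were estimated by Berger and Zeitouni
\cite{BZ} and by Peretz \cite{Pe}, under ellipticity and ballisticity
assumptions. The closest work on several walkers is that of Drillick and Parekh
\cite{DP}, who prove heat kernel bounds for their joint motion in space-time
environments. They allow short-range correlations, which we do not. They assume
exponential moments and irreducibility, in a Euclidean setting. In Theorem
\ref{meet} the steps may have arbitrary tails, the walk may revisit sites, and
the group need not be finitely generated, so there are no Gaussian estimates to
rely on. We use an energy estimate instead.

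Finally, we show how to turn the observed trajectories into infinitely many
independent families of $\min(k,\kappa)$ walkers, each family sharing an
environment.

\section{Framework and notations}

Throughout, $G$ is a countable Abelian group. We write $|\cdot|_q$ for the norm
of $\ell^q(G)$ and $\|\cdot\|_a$ for the $L^a$ norm of a random variable.
Constants $C,c$ may depend on the law of the environment and on the exponents
involved.

\subsection{Walks in a common environment}

The environment $\nu=(\nu(x))_{x\in G}$ is an iid family of probability vectors
$\nu(x)=(\nu(x,e))_{e\in G}$ with law $\mu$. We put $\nu_e:=\nu(0,e)$ and
$\bar\nu_e:=\E[\nu_e]$. Let $Q_\nu$ be the law of the Markov chain started at 0
which jumps from $x$ to $x+e$ with probability $\nu(x,e)$. We observe
$(X^1,\dots,X^k)$, with law
$$\P_k^\mu:=\E[Q_\nu^{\otimes k}].$$

Following \cite{AE}, let $E:=\{e:\bar\nu_e>0\}$, let $R$ be the set of $r\in E$
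such that $-r$ is a sum of elements of $E$, and let $T:=E\setminus R$. We make
two \emph{standing assumptions}:
\begin{itemize}
\item the set $S$ of sites visited by one walk is almost surely infinite;
\item $T\neq\emptyset$.
\end{itemize}
We fix $t_0\in T$. Put $g_\nu(x):=Q_\nu(x\in S)$ and $g(x):=\E[g_\nu(x)]$.

\begin{defi}
The {\rm index} of $\mu$ is
$$\kappa:=\sup\Big\{j\in\{1,2,\dots\}:\ \sum_xg(x)^j=\infty\Big\}.$$
The law $\mu$ is {\rm rigid} if, almost surely, $\nu_e>0$ for only one $e\neq0$.
\end{defi}

The index depends only on $\P_1^\mu$. It is at least 1, because $S$ is infinite.

\subsection{Histories and moments}

For a finitely supported family $\n=(n_e)_{e\in G}$ of nonnegative integers, set
$$m(\n):=\E\Big[\prod_e\nu_e^{n_e}\Big].$$
The \emph{order} of $\n$, and of this moment, is $\sum_{t\in T}n_t$.

Given $k$ finite paths from 0, their \emph{pooled history} $\n(x)$ at $x$ counts,
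for each $e$, their total number of steps from $x$ to $x+e$. By independence of
the sites,
\begin{equation}\label{prod}
\P_k^\mu(\mbox{the walks begin with these paths})=\prod_xm(\n(x)).
\end{equation}
For $k=1$ this is the formula underlying \cite{ES} and \cite{AE}.

\subsection{Layers and sojourns}

\begin{prop}\label{layers}
Let $H$ be the subgroup generated by $R$, and let
$K:=\{x:nx\in H\mbox{ for some }n\geq1\}$. Every element of $H$ is a (possibly
empty) sum of elements of $R$. There is a translation-invariant total order on
$G/K$ for which all elements of $T$ are positive.
\end{prop}

\begin{proof}
If some elements of $E$ add up to 0, they all belong to $R$. So $-r$ is a sum of
elements of $R$ for each $r\in R$, which gives the first claim. It follows that no
nonempty sum of elements of $T$ lies in $K$.

The rest is the classical extension argument. In the torsion-free group $G/K$,
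let $\Pi$ be maximal among the semigroups that contain the image of $T$ and avoid
0. Suppose that $u\neq0$ and that neither $u$ nor $-u$ is in $\Pi$. By maximality,
$-nu\in\Pi$ and $n'u\in\Pi$ for some $n,n'\geq1$. Then $0\in\Pi$, a contradiction.
So $\Pi$ is the positive cone of a total order.
\end{proof}

The cosets of $K$ are called \emph{layers}. We write $y<z$ or $y\leq z$ to compare
the layers of $y$ and $z$, and we put $\F_{>y}:=\sigma(\nu(z):z>y)$. A step in $R$
stays in the current layer, and a step in $T$ leads to a higher one.

\begin{defi}
A {\rm sojourn} is a path $\sigma=(x_0,\dots,x_n)$ whose last step is in $T$ and
whose other steps are in $R$. We put $y_\sigma:=x_0$ and $z_\sigma:=x_n$. Its
{\rm sites} are $x_0,\dots,x_{n-1}$. We write $w\in\sigma$ if $w$ is one of them,
and $L_\sigma$ for the number of distinct sites. Its weights are
$$Q(\sigma):=\prod_{i<n}\nu(x_i,x_{i+1}-x_i),\qquad P(\sigma):=\E[Q(\sigma)].$$
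\end{defi}

Fix $\theta\in(0,1)$ with $\theta\geq\sum_{r\in R}\bar\nu_r$. Given the past of the
walk, the first step from a newly visited site has law $\bar\nu$. So the
probability of visiting more than $l$ sites before any step in $T$ is at most
$\theta^l$. As $S$ is infinite, a step in $T$ does occur. Hence, almost surely,
\begin{equation}\label{tail}
\sum_{\sigma:\,y_\sigma=y}Q(\sigma)=1\quad\mbox{for all }y,\qquad\quad
\sum_{\sigma:\,y_\sigma=0,\ L_\sigma>l}P(\sigma)\leq\theta^l.
\end{equation}

The \emph{entrance points} $Y_0=0,Y_1,Y_2,\dots$ of a walk are its starting point
and its positions just after its steps in $T$. Under $Q_\nu$ they form a Markov
chain with kernel
$$\rho(y,z):=\sum_{\sigma:\,y_\sigma=y,\ z_\sigma=z}Q(\sigma).$$
The row $\rho(y,\cdot)$ depends only on the environment in the layer of $y$. So
under $\P_1^\mu$ the increments of $Y$ are iid, with law $p(z):=\E[\rho(0,z)]$. We
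write $\rho f(y):=\sum_z\rho(y,z)f(z)$ and $pf(y):=\sum_zp(z)f(y+z)$.

The quenched and annealed probabilities that $x$ is an entrance point are
$$\gamma_\nu(x):=\sum_{n\geq0}\rho^n(0,x),\qquad\gamma(x):=\sum_{n\geq0}p^{*n}(x).$$
We have $\gamma\leq g$. Also, $g$ is the convolution of $\gamma$ with
$w\mapsto\sum_{\sigma\ni w,\,y_\sigma=0}P(\sigma)$, which is summable by
\eqref{tail}. Therefore
\begin{equation}\label{ggamma}
|\gamma|_q\leq|g|_q\leq C|\gamma|_q\qquad(q\geq1).
\end{equation}

\section{Tools}

Our aim is to pass from $|\gamma|_q<\infty$ to $\sum_x\E[\gamma_\nu(x)^q]<\infty$.
We reveal the environment from the top layers down. The resulting martingale is
controlled by an energy of the quenched probability of hitting $x$, seen as a
function of the starting point. This energy is in turn controlled by a martingale
whose square function is bounded by the same energy, and this yields all its
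moments. Martingale expansions of quenched probabilities are common for space-time
walks; see for instance \cite{DP}, where they run forward in time.

We use two standard inequalities, valid for $1\leq a<\infty$ (see \cite{Bu}). The
first is Burkholder's inequality
$\|\sum\Delta_i\|_{2a}^2\leq C\|\sum\Delta_i^2\|_a$ for martingale differences
$\Delta_i$. The second is the dual of Doob's inequality,
\begin{equation}\label{doob}
\Big\|\sum_i\E[W_i\,|\,\G_i]\Big\|_a\leq C\Big\|\sum_iW_i\Big\|_a.
\end{equation}
It holds for countably many nonnegative variables $W_i$ and $\sigma$-fields $\G_i$
that are totally ordered by inclusion.

\subsection{Sums over sojourns}

Sojourns with a common site have dependent weights. We measure the overlaps by
$$B(w):=\sum_{\sigma\ni w}Q(\sigma),\qquad B(\sigma):=\sum_{w\in\sigma}B(w).$$

\begin{prop}\label{overlap}
For every integer $n\geq0$, $b_n:=\E[B(0)^n]$ is finite, and
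$$\E[Q(\sigma)B(\sigma)^n]\leq b_nL_\sigma^{2n}P(\sigma).$$
\end{prop}

\begin{proof}
Let $A$ be the set of sites of $\sigma$, and let $\beta$ be the total $Q$-weight of
the sojourns having a site in $A$. Then $B(w)\leq\beta\leq B(\sigma)$ for $w\in A$.
By \eqref{tail}, $\beta$ is the sum over $y$ of the quenched probability that a
walk from $y$ reaches $A$ before any step in $T$. So $\beta$ depends only on the
environment outside $A$, and it is independent of $Q(\sigma)$. If $b_n<\infty$, it
follows that
$$\E[Q(\sigma)\beta^n]\leq P(\sigma)\,\E[B(\sigma)^n]\leq b_nL_\sigma^nP(\sigma).$$
Since $B(\sigma)\leq L_\sigma\beta$, this gives the stated inequality. It also gives
$$b_{n+1}=\sum_{\sigma\ni0}\E[Q(\sigma)B(0)^n]
\leq b_n\sum_{\sigma\ni0}L_\sigma^nP(\sigma)
=b_n\sum_{\sigma:\,y_\sigma=0}L_\sigma^{n+1}P(\sigma)<\infty.$$
We conclude by induction from $b_0=1$.
\end{proof}

\begin{prop}\label{mart}
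For each sojourn $\sigma$, let $\varphi(\sigma)$ be a bounded
$\F_{>y_\sigma}$-measurable variable. Assume that
$\sum_\sigma P(\sigma)\E|\varphi(\sigma)|<\infty$. Then
$M:=\sum_\sigma(Q(\sigma)-P(\sigma))\varphi(\sigma)$ has mean zero and, for
$a\geq1$,
$$\|M\|_{2a}^2\leq C\Big\|\sum_\sigma Q(\sigma)B(\sigma)\varphi(\sigma)^2\Big\|_a.$$
\end{prop}

\begin{proof}
Since $Q(\sigma)$ and $\varphi(\sigma)$ are independent, the series converges
absolutely in $L^1$ and has mean zero. By Fatou's lemma we may suppose that only
finitely many sojourns are involved. List their sites as
$w_1\geq w_2\geq\dots\geq w_N$. Let $\G_i$ be generated by $\F_{>w_i}$ and
$\nu(w_1),\dots,\nu(w_{i-1})$, and let $\G_i^+$ be generated by $\G_i$ and
$\nu(w_i)$. Then $\G_i\subset\G_i^+\subset\G_{i+1}$. Put
$$F_i:=\sum_{\sigma\ni w_i}Q(\sigma)\varphi(\sigma),\qquad
\Delta_i:=\E[F_i\,|\,\G_i^+]-\E[F_i\,|\,\G_i].$$
The $\Delta_i$ are martingale differences.

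If $w_i\in\sigma$, then $\varphi(\sigma)$ is $\G_i$-measurable. The weight
$Q(\sigma)$ is a product of one factor for each site of $\sigma$, and conditioning
on $\G_i$ averages the factors at the sites $w_l$ with $l\geq i$. So the
contributions of $\sigma$ to $\sum_i\Delta_i$ telescope to
$(Q(\sigma)-P(\sigma))\varphi(\sigma)$. Thus $M=\sum_i\Delta_i$.

Now $\Delta_i^2\leq2\E[F_i^2|\G_i^+]+2\E[F_i^2|\G_i]$. Burkholder's inequality and
\eqref{doob} give $\|M\|_{2a}^2\leq C\|\sum_iF_i^2\|_a$. Finally,
$F_i^2\leq B(w_i)\sum_{\sigma\ni w_i}Q(\sigma)\varphi(\sigma)^2$ by the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Comparing energies}

A random function $f:G\to[0,1]$ is \emph{admissible} if $\E|f|_1<\infty$ and each
$f(z)$ depends only on the environment at sites $w\geq z$. For such $f$, put
$$\nabla_uf:=f(\cdot+u)-f,\qquad\psi_f(\sigma):=(f(z_\sigma)-f(y_\sigma+t_0))^2.$$
We use three kinds of energy:
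\begin{align*}
\D(f)&:=\sum_{y,z}\rho(y,z)(f(z)-f(y))^2,\\
\V_l(f)&:=\sum_{\sigma:\,L_\sigma\leq l}P(\sigma)\psi_f(\sigma)
=\sum_{\sigma:\,y_\sigma=0,\ L_\sigma\leq l}P(\sigma)\,|\nabla_{z_\sigma-t_0}f|_2^2,\\
\Lambda_n(f)&:=\sum_\sigma Q(\sigma)B(\sigma)^n\psi_f(\sigma).
\end{align*}
Whenever we apply Proposition \ref{mart}, we will have
$|\varphi(\sigma)|\leq f(z_\sigma)+f(y_\sigma+t_0)$ for an admissible $f$. Its
summability hypothesis then holds.

The next proposition is the only place in this section where rigidity matters.

\begin{prop}\label{coerc}
Assume that $\mu$ is not rigid and that $|\gamma|_q<\infty$ for some real $q\geq2$.
For every $a\geq1$ there is $C$ such that, for all admissible $f$ and all $l\geq1$,
$$\|\V_l(f)\|_a\leq Cl^{6q}\,\|\D(f)\|_a.$$
\end{prop}

\begin{proof}
Let $U$ be the set of $u\in G$ for which there is a constant $C_u$ with
$\big\||\nabla_uf|_2^2\big\|_a\leq C_u\|\D(f)\|_a$ for all admissible $f$. It is a
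subgroup of $G$. Put
$$W_{y,u}:=\sum_{z,z'}\rho(y,z)\rho(y+u,z')(f(z)-f(z'))^2,\qquad
\widehat W_u:=\sum_y\E[W_{y,u}\,|\,\F_{>y}].$$
We have $\sum_yW_{y,u}\leq6\D(f)+3|\nabla_uf|_2^2$. By \eqref{doob}, for every
probability $\lambda$ on $G$,
\begin{equation}\label{What}
\Big\|\sum_u\lambda(u)\widehat W_u\Big\|_a\leq
C\|\D(f)\|_a+C\Big\|\sum_u\lambda(u)|\nabla_uf|_2^2\Big\|_a.
\end{equation}
If $u\in K$, the pair of rows $\rho(y,\cdot),\rho(y+u,\cdot)$ is independent of
$\F_{>y}$, and the values of $f$ in $W_{y,u}$ are $\F_{>y}$-measurable. Hence
\begin{equation}\label{same}
\widehat W_u=\sum_{z,z'}\E[\rho(0,z)\rho(u,z')]\,|\nabla_{z-z'}f|_2^2\qquad(u\in K).
\end{equation}
From \eqref{What} and \eqref{same} we get the rule
\begin{equation}\label{rule}
u\in U\cap K\ \mbox{ and }\ \E[\rho(0,z)\rho(u,z')]>0\quad\Longrightarrow\quad z-z'\in U.
\end{equation}

As $\mu$ is not rigid, there are distinct nonzero $e,e'$ with
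$\E[\nu_e\nu_{e'}]>0$. Consider two sojourns from 0, with the following steps:
\begin{itemize}
\item $(e)$ and $(e')$, if $e,e'\in T$;
\item $(e,t_0)$ and $(e',t_0)$, if $e,e'\in R$;
\item $(e,e')$ and $(e')$, if $e\in R$ and $e'\in T$.
\end{itemize}
They end at different points, and the product of their $Q$-weights has positive
mean. So \eqref{rule} with $u=0$ shows that $U\neq\{0\}$.

\smallskip
\emph{First case: $U\not\subset K$.} Choose $u\in U$ with $u>0$. Then
$\rho(y+u,\cdot)$ is $\F_{>y}$-measurable, so
$$\E[W_{y,u}\,|\,\F_{>y}]=\sum_{z'}\rho(y+u,z')\sum_zp(z)(f(y+z)-f(z'))^2.$$
For every real $\alpha$,
$$\sum_zp(z)(f(y+z)-f(y+t_0))^2\leq
\Big(2+\frac2{p(t_0)}\Big)\sum_zp(z)(f(y+z)-\alpha)^2.$$
Thus $\V_l(f)\leq C\widehat W_u$ for all $l$, and \eqref{What} finishes this case.

\smallskip
\emph{Second case: $U\subset K$.} Choose $u\in U\setminus\{0\}$. Pair the sojourn
from $u$ whose only step is $t_0$ with a sojourn from 0 whose steps are $(t)$ or
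$(r,t_0)$, where $t\in T$ and $r\in R\setminus\{0,u\}$. All the sites used are
distinct, so \eqref{rule} shows that $U$ contains $T-t_0$ and $R$.

Hence $Y_n-nt_0\in U\subset K$, and the $p^{*n}$ have disjoint supports. Since
$\max p^{*n}$ is nonincreasing in $n$, we obtain
\begin{equation}\label{spread}
\max p^{*n}\leq|\gamma|_q\,n^{-1/q}.
\end{equation}
In particular $U$ is infinite.

Let $\lambda$ be a probability on $K$ whose atoms are at most $1/(2l)$. If
$u\notin\sigma$, then $Q(\sigma)$ and $\nu(u,t_0)$ are independent. So \eqref{same}
gives
$$\sum_u\lambda(u)\widehat W_u\geq\bar\nu_{t_0}
\sum_{\sigma:\,y_\sigma=0,\ L_\sigma\leq l}P(\sigma)
\sum_{u\notin\sigma}\lambda(u)\,|\nabla_{z_\sigma-t_0-u}f|_2^2.$$
For each of these $\sigma$ we have $\sum_{u\notin\sigma}\lambda(u)\geq1/2$. Using
$|\nabla_vf|_2^2\leq2|\nabla_{v-u}f|_2^2+2|\nabla_uf|_2^2$ and \eqref{What}, we find
\begin{equation}\label{propag}
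\|\V_l(f)\|_a\leq C\|\D(f)\|_a+C\Big\|\sum_u\lambda(u)|\nabla_uf|_2^2\Big\|_a,
\end{equation}
where $C$ depends neither on $l$ nor on $\lambda$.

Let $c_l$ be the best constant in $\|\V_l(f)\|_a\leq c_l\|\D(f)\|_a$. Taking
$\lambda$ uniform on $2l$ points of $U$ shows that $c_l<\infty$. To bound its growth,
put
$$l':=\lfloor\sqrt l\rfloor,\qquad N:=\lceil(4l|\gamma|_q)^q\rceil,$$
and take $l$ so large that $N\theta^{l'}\leq1/2$. Let $\lambda$ be the law of
$Y_N-Nt_0$, given that each of the first $N$ sojourns has at most $l'$ sites. This
event has probability at least $1/2$. So, by \eqref{spread}, the atoms of $\lambda$
are at most $1/(2l)$.

Under this conditioning the $N$ increments are still iid, and the Cauchy--Schwarz
inequality gives $\sum_u\lambda(u)|\nabla_uf|_2^2\leq2N^2\V_{l'}(f)$. By
\eqref{propag}, $c_l\leq C(1+2N^2c_{l'})$. Therefore $1+c_l\leq l^{3q}(1+c_{l'})$ for
all large $l$, and $1+c_l\leq Cl^{6q}$ follows by induction.
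\end{proof}

\subsection{The hitting function}

For $s\in[1/2,1)$, define
$$h_x^s(y):=\sum_{n\geq0}s^n\rho^n(y,x),\qquad\gamma_s:=\sum_{n\geq0}s^np^{*n}.$$
The chain $Y$ visits $x$ at most once, so $h_x^s\leq1$. Also
$\E|h_x^s|_1=|\gamma_s|_1=1/(1-s)$. Thus $h_x^s$ is admissible, and it satisfies
$h_x^s=1_{\{x\}}+s\rho h_x^s$.

\begin{prop}\label{resolvent}
For every real $q\geq2$ there is $C$, independent of $s$, such that
$$\sum_x\E[h_x^s(0)^q]\leq C\,|\gamma_s|_q^q\,\big(1+\E[\Lambda_1(h_0^s)^{q/2}]\big).$$
\end{prop}

\begin{proof}
We drop the superscript $s$. Iterating $h_x=1_{\{x\}}+s(\rho-p)h_x+sph_x$ gives
$$h_x(0)=\gamma_s(x)+s\sum_y\gamma_s(y)(\rho-p)h_x(y).$$
Both $Q$ and $P$ give mass 1 to the sojourns from $y$. So the last sum is the
variable $M$ of Proposition \ref{mart} for
$\varphi(\sigma)=\gamma_s(y_\sigma)(h_x(z_\sigma)-h_x(y_\sigma+t_0))$.

Let $\eta_x(y)$ be the part of the sum $\Lambda_1(h_x)$ coming from the sojourns that
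start at $y$. By Proposition \ref{mart} and H\"older's inequality,
$$\E|M|^q\leq C\,\E\Big[\Big(\sum_y\gamma_s(y)^2\eta_x(y)\Big)^{q/2}\Big]
\leq C\sum_y\gamma_s(y)^q\,\E\big[\eta_x(y)\Lambda_1(h_x)^{q/2-1}\big].$$
By translation invariance the last expectation is
$\E[\eta_0(y-x)\Lambda_1(h_0)^{q/2-1}]$. Its sum over $x$ is
$\E[\Lambda_1(h_0)^{q/2}]$.
\end{proof}

\begin{prop}\label{energy}
Assume that $\mu$ is not rigid and that $|\gamma|_q<\infty$ for some real $q\geq2$.
For $i\geq1$, let $s_i:=1-2^{-i}$ and $f_i:=h_0^{s_i}$. Then
$\sup_i\|\Lambda_1(f_i)\|_a<\infty$ for every $1\leq a<\infty$.
\end{prop}

\begin{proof}
\emph{Step 1: an identity.} Let $f$ be admissible. Expanding the square in $\D(f)$
and using $\sum_yp(f^2)(y)=|f|_2^2$, we get
\begin{equation}\label{ident}
\D(f)=M_f+2\sum_yf(y)\big(f(y)-\rho f(y)\big),
\end{equation}
where
$$M_f:=\sum_\sigma(Q(\sigma)-P(\sigma))\big(f(z_\sigma)^2-f(y_\sigma+t_0)^2\big).$$
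By Proposition \ref{mart}, $\E[M_f]=0$ and $\|M_f\|_{2a}^2\leq C\|\Lambda_1(f)\|_a$.
Since $f_i-\rho f_i=1_{\{0\}}-2^{-i}\rho f_i\leq1_{\{0\}}$, it follows that
\begin{equation}\label{Dbound}
\E[\D(f_i)]\leq2,\qquad\|\D(f_i)\|_{2a}\leq2+C\|\Lambda_1(f_i)\|_a^{1/2}.
\end{equation}

\smallskip
\emph{Step 2: a rough bound.} Put
$V_l(f):=\sum_{\sigma:\,L_\sigma=l}P(\sigma)\psi_f(\sigma)$ and $v_l(f):=\E[V_l(f)]$.
Proposition \ref{coerc} and \eqref{tail} give
\begin{equation}\label{two}
v_l(f)\leq C\min\big(l^{6q}\,\E[\D(f)],\ \theta^l\,\E|f|_2^2\big).
\end{equation}
The variable $\psi_f(\sigma)$ is independent of the environment in the layer of
$y_\sigma$. So Proposition \ref{overlap} gives
\begin{equation}\label{Lam}
\E[\Lambda_n(f)]\leq b_n\sum_ll^{2n}v_l(f).
\end{equation}
In particular $v_l(f_i)\leq C\min(l^{6q},\theta^l2^i)$. Splitting the sum in
\eqref{Lam} at a large multiple of $i$, we get $\E[\Lambda_1(f_i)]\leq Ci^{6q+3}$.

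Since $\gamma_s\leq\gamma\leq1$, H\"older's inequality gives
$|\gamma_s|_2^2\leq|\gamma|_q\,|\gamma_s|_1^{1-1/q}$. Proposition \ref{resolvent},
with exponent 2, now yields
\begin{equation}\label{rough}
\E|f_i|_2^2=\sum_x\E[h_x^{s_i}(0)^2]\leq Ci^{6q+3}\,2^{i(1-1/q)}.
\end{equation}

\smallskip
\emph{Step 3: uniform first moments.} The function $d_i:=f_{i+1}-f_i$ is admissible,
and $d_i-\rho d_i\leq2^{-i}\rho f_i\leq2^{1-i}f_i$. By \eqref{ident} and
\eqref{rough},
$$\E[\D(d_i)]\leq2^{2-i}\,\E|f_{i+1}|_2^2\leq C2^{-i/(2q)}.$$
In \eqref{two}, bound the minimum by the geometric mean that gives weight $1/(8q)$
to the second term:
$$v_l(d_i)\leq C\min\big(l^{6q}2^{-i/(2q)},\ \theta^l2^i\big)
\leq Cl^{6q}\,\theta^{l/(8q)}\,2^{-i/(4q)}.$$
Now $\sqrt{v_l}$ is a seminorm, $f_i=f_1+d_1+\dots+d_{i-1}$, and
$v_l(f_1)\leq C\theta^l$. Hence
\begin{equation}\label{small}
\sup_iv_l(f_i)\leq Cl^{6q}\,\theta^{l/(8q)}.
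\end{equation}
By \eqref{Lam}, the sequence $(\Lambda_n(f_i))_i$ is bounded in $L^1$ for every $n$.

\smallskip
\emph{Step 4: higher moments.} Suppose that $(\Lambda_1(f_i))_i$ is bounded in $L^a$
for some $a\geq1$. We show that it is bounded in $L^{3a/2}$. With Step 3, this will
complete the proof. All bounds below are uniform in $i$.

Put $a':=7a/4$. By \eqref{Dbound} and Proposition \ref{coerc},
$\|V_l(f_i)\|_{2a}\leq Cl^{6q}$. Interpolating with the $L^1$ bound \eqref{small}, we
see that $\|V_l(f_i)\|_{a'}$ decays exponentially in $l$. So
$\sum_\sigma P(\sigma)\psi_{f_i}(\sigma)$ is bounded in $L^{a'}$.

The difference between this sum and $\Lambda_0(f_i)$ is bounded in $L^{2a}$. Indeed,
apply Proposition \ref{mart} with $\varphi=\psi_{f_i}$, and note that
$\psi_{f_i}^2\leq\psi_{f_i}$. Thus $\Lambda_0(f_i)$ is bounded in $L^{a'}$.

Finally, H\"older's inequality gives $\Lambda_1\leq\Lambda_0^{1-1/n}\Lambda_n^{1/n}$,
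and then
$$\|\Lambda_1(f_i)\|_{a''}\leq\|\Lambda_0(f_i)\|_{a'}^{1-1/n}\,\|\Lambda_n(f_i)\|_1^{1/n},
\qquad\frac1{a''}=\frac{1-1/n}{a'}+\frac1n.$$
For $n$ large, $a''\geq3a/2$.
\end{proof}

\section{What finitely many trajectories tell}

\subsection{How many walkers keep meeting}

Given $j$ walks, a \emph{meeting point} is a site which is an entrance point of all
of them. The origin is one. We cut the $j$ trajectories at their first visits to the
successive meeting points. Each $j$-tuple of pieces, translated so as to start at 0,
is called a \emph{block}.

\begin{theo}\label{meet}
Under the standing assumptions, the following hold.

(a) If $j\leq\kappa$, then $\P_j^\mu$-almost surely there are infinitely many meeting
points, and the blocks are iid.

(b) If $\mu$ is not rigid then, for every real $q\geq2$,
$$\sum_x\E[g_\nu(x)^q]<\infty\quad\Longleftrightarrow\quad\sum_xg(x)^q<\infty.$$
In particular, for $j>\kappa$, the number of sites visited by all of $X^1,\dots,X^j$
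has finite mean.
\end{theo}

\begin{proof}
(a) Suppose that the first block is a given $j$-tuple of paths ending at $x$. This
event involves the environment only at sites $w<x$, and afterwards the walks use only
sites $w\geq x$. So the continuation, translated by $-x$, has conditional law
$\P_j^\mu$.

Consequently the number of meeting points is either geometric with finite mean, or
almost surely infinite, and in the second case the blocks are iid. By Jensen's
inequality and \eqref{ggamma}, its mean is
$\sum_x\E[\gamma_\nu(x)^j]\geq\sum_x\gamma(x)^j=\infty$.

(b) The implication from left to right is Jensen's inequality. Conversely, suppose
that $|g|_q<\infty$, so that $|\gamma|_q<\infty$. As $i\to\infty$, $h_x^{s_i}(0)$
increases to $\gamma_\nu(x)$. Propositions \ref{resolvent} and \ref{energy} therefore
give $\sum_x\E[\gamma_\nu(x)^q]<\infty$.

Next, $g_\nu(x)=\sum_{\sigma\ni x}\gamma_\nu(y_\sigma)Q(\sigma)$. By H\"older's
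inequality,
$$g_\nu(x)^q\leq B(x)^{q-1}\sum_{\sigma\ni x}\gamma_\nu(y_\sigma)^qQ(\sigma).$$
The variable $\gamma_\nu(y)$ is independent of the environment in the layer of $y$.
Hence
$$\sum_x\E[g_\nu(x)^q]\leq\Big(\sum_y\E[\gamma_\nu(y)^q]\Big)
\sum_{\sigma:\,y_\sigma=0}\ \sum_{x\in\sigma}\E[Q(\sigma)B(x)^{q-1}].$$
By translation invariance the last double sum equals $\E[B(0)^q]$, which is finite by
Proposition \ref{overlap}.

For the last assertion, note that the mean number of common sites is
$\sum_x\E[g_\nu(x)^j]$.
\end{proof}

On $\Z^d$, the index takes the values familiar from P\'olya's theorem, applied to
simultaneous collisions of independent walks on $\Z^{d-1}$. The computation is
standard, and we include it for completeness.

\begin{prop}\label{lattice}
Suppose, in addition to the standing assumptions, that $E$ is finite and generates
$G=\Z^d$. Then $\kappa=\infty$ if $d=1$, $\kappa=3$ if $d=2$, $\kappa=2$ if $d=3$, and
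$\kappa=1$ if $d\geq4$.
\end{prop}

\begin{proof}
The displacement of a sojourn $\sigma$ is at most $CL_\sigma$, so $p$ has finite
variance. Its mean $v$ is a convex combination of elements of $T$ plus a vector in
the real span of $R$. If $v$ were 0, such a relation would also hold with rational
coefficients. A nonempty sum of elements of $T$ would then lie in $K$, contrary to
Proposition \ref{layers}. So $v\neq0$.

We show that, for $j\geq2$, $|\gamma|_j=\infty$ if and only if $(j-1)(d-1)\leq2$.

Let $A_n$ be the set of sites within distance $C\sqrt n$ of the segment $[nv,2nv]$.
It has $O(n^{(d+1)/2})$ points. If $C$ is large, Chebyshev's inequality gives
$\sum_{x\in A_n}\gamma(x)\geq n/2$. By H\"older's inequality,
$$\sum_{x\in A_n}\gamma(x)^j\geq cn^{1-(j-1)(d-1)/2}.$$
The sets $A_n$ leave every bounded region, so $|\gamma|_j=\infty$ when
$(j-1)(d-1)\leq2$.

The support of $p$ contains $T$ and $R+t_0$, so it generates $\Z^d$. On
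$[-\pi,\pi]^d$ its characteristic function thus satisfies
${\rm Re}(1-\hat p(\xi))\geq c|\xi|^2$ and
${\rm Im}\,\hat p(\xi)=\xi\cdot v+O(|\xi|^2)$. For $s\in[1/2,1)$,
$$|\hat\gamma_s(\xi)|=\frac1{|1-s\hat p(\xi)|}\leq\frac2{|1-\hat p(\xi)|}
\leq\frac C{|\xi\cdot v|+|\xi|^2}.$$
The right side belongs to $L^{j/(j-1)}$ when $(j-1)(d-1)>2$. In that case the
Hausdorff--Young inequality bounds $|\gamma_s|_j$ uniformly in $s$.
\end{proof}

\subsection{The law of the environment}

We say that $k$ trajectories \emph{determine} a quantity depending on $\mu$ if some
measurable function of $(X^1,\dots,X^k)$, the same for all laws under consideration,
is $\P_k^\mu$-almost surely equal to it. We say that they \emph{identify} $\mu$ if
$\P_k^\mu$ and $\P_k^{\mu'}$ are mutually singular for every other law $\mu'$ whose
walk has almost surely infinite range.

\begin{theo}\label{tell}
Let $\mu$ satisfy the standing assumptions, let $k\geq1$, and put
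$J:=\min(k,\kappa)$.

(a) The $k$ trajectories determine $T$, $\kappa$, and all moments of order at most
$J$.

\smallskip
\noindent Assume now that $\mu$ is not rigid, or that $k\leq\kappa$.

(b) Let $\mu'$ be a law whose moments $m'$ agree with those of $\mu$ up to order $J$,
and such that $m'(\n)>0$ whenever $m(\n)>0$. Then $\P_k^\mu\ll\P_k^{\mu'}$.

(c) The $k$ trajectories identify $\mu$ if and only if no other law has the same
moments up to order $J$.
\end{theo}

\begin{proof}
(a) The first steps of $X^1$ from its successive new sites are iid with law
$\bar\nu$. This gives $E$, hence $R$ and $T$, and we can then locate the entrance
points of all the walks. By Theorem \ref{meet}(a), for $j\leq J$ the empirical
frequencies of the blocks of $X^1,\dots,X^j$ give the law of a block, and hence
$\P_j^\mu$. With $j=1$ we obtain $\kappa$. With $j=J$ we obtain $\P_J^\mu$.

We now recover $m(\n)$, for $\n$ of order at most $J$, by induction on $\sum_en_e$. As
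in \cite{AE}, we use ratios of consecutive moments. We may assume that $\n\neq0$ is
supported by $E$. Remove one step $e$ from $\n$, choosing $e\in T$ if possible. The
resulting $\n'$ has order at most $J-1$. If $m(\n')=0$, then $m(\n)=0$.

Otherwise, it suffices to find $J$ paths of positive joint probability, with pooled
history $\n'$ at 0, one of which ends at 0. Indeed, by \eqref{prod}, adding the step
$e$ to that path multiplies the probability by $m(\n)/m(\n')$.

For $x\in H\setminus\{0\}$, let $e(x)$ be the first step of a shortest path from $x$
to 0 with steps in $R$. The first path performs in turn the steps of $\n'$ that lie
in $R$, and after each of them it follows $e(\cdot)$ back to 0. We then append the
steps of $\n'$ that lie in $T$, at most one to each of the first $J-1$ paths. The last
path ends at 0. At each site other than 0 at most one kind of step is used, and it
belongs to $E$. So the product \eqref{prod} is positive.

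(b) By \eqref{prod}, the law of the first $n$ steps of the $k$ walks under $\P_k^\mu$
has density
$$D_n=\prod_x\frac{m(\n(x))}{m'(\n(x))}$$
with respect to their law under $\P_k^{\mu'}$. Under $\P_k^\mu$, the order of $\n(x)$
is at most the number of walks that visit $x$. So only sites visited by more than $J$
walks contribute to $D_n$.

There are no such sites if $k\leq\kappa$. Otherwise there are finitely many, by Theorem
\ref{meet}(b). Each site is visited finitely often, so $\sup_nD_n<\infty$
$\P_k^\mu$-almost surely. For every $N$,
$$\P_k^\mu\big(A\cap\{\sup_nD_n\leq N\}\big)\leq N\,\P_k^{\mu'}(A).$$
This is clear when $A$ depends on finitely many steps, and it extends to all events by
a monotone class argument. Letting $N\to\infty$ proves absolute continuity.

(c) If $\P_k^\mu$ and $\P_k^{\mu'}$ are not singular, the two laws have the same set
$E$. By (a), they then have the same index and the same moments up to order $J$.
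Conversely, suppose that $\mu'\neq\mu$ has these moments. Then $\mu'':=(\mu+\mu')/2$
differs from $\mu$, and $\P_k^\mu\ll\P_k^{\mu''}$ by (b).
\end{proof}

\begin{cor}
On the class of non-rigid laws satisfying the standing assumptions, every quantity
determined by $k$ trajectories is a function of the moments of order at most
$\min(k,\kappa)$.
\end{cor}

\begin{proof}
If $\mu$ and $\mu'$ share these moments, then $\mu'':=(\mu+\mu')/2$ belongs to the
class. By Theorem \ref{tell}(b), both $\P_k^\mu$ and $\P_k^{\mu'}$ are absolutely
continuous with respect to $\P_k^{\mu''}$. So the quantity takes the same value at all
three laws.
\end{proof}

When $J=1$, the criterion for identification is explicit. Put $\nu_R:=(\nu_r)_{r\in R}$.

\begin{cor}\label{one}
Under the standing assumptions, suppose that $k=1$, or that $\kappa=1$ and $\mu$ is not
rigid. Then $k$ trajectories identify $\mu$ if and only if, almost surely,
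$\E[\nu_t\,|\,\nu_R]>0$ for at most one $t\in T$.
\end{cor}

\begin{proof}
Knowing the moments of order at most 1 is the same as knowing the law of $\nu_R$ and
the functions $\tilde\nu_t:=\E[\nu_t\,|\,\nu_R]$. If at most one $\tilde\nu_t$ is
positive, the corresponding step must carry all the remaining mass
$1-\sum_{r\in R}\nu_r$. So these data fix $\mu$.

Otherwise we build two different laws with these data. In the first,
$\nu_t=\tilde\nu_t$ for all $t\in T$. In the second, all the remaining mass is given to
one step $t$, chosen with probability proportional to $\tilde\nu_t$. At least one of the
two laws differs from $\mu$. Theorem \ref{tell}(c) concludes the proof.
\end{proof}

In the next two examples, $G=\Z^2$ and $\nu_{(1,0)}=\zeta=1-\nu_{(0,1)}$ for a random
variable $\zeta\in[0,1]$. Thus $R=\emptyset$ and $\kappa=3$.

\smallskip
\noindent{\sc Example 1}. Let $\zeta$ equal 0 or $1/2$, with equal probabilities. The
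relation $\E[\zeta(\zeta-1/2)^2]=0$ and the mean characterize this law, so three
trajectories identify it. Two do not, since the law
$\frac9{10}\delta_{1/6}+\frac1{10}\delta_1$ has the same first two moments.

\smallskip
\noindent{\sc Example 2}. Under $\mu$, let $\zeta$ be uniform on $[0,1]$. Under $\mu'$,
let $\zeta$ equal $\frac12\pm\frac1{\sqrt{12}}$, with equal probabilities. The first
three moments agree, and $0<\zeta<1$ almost surely in both cases. So $\P_k^\mu$ and
$\P_k^{\mu'}$ are \emph{equivalent for every} $k$. No finite number of infinite
trajectories can tell with certainty whether the environment takes two values or a
continuum of them.

\subsection{Sampling iid families of walkers}

In \cite{AE}, one trajectory is rearranged into infinitely many independent ones.
Theorem \ref{meet}(a) gives the analogue for families. Let $j\leq\min(k,\kappa)$, and
fix a partition of the positive integers into infinitely many infinite sets. For each
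set, concatenate the blocks of $X^1,\dots,X^j$ whose ranks belong to it. The resulting
$j$-tuples are independent, each has law $\P_j^\mu$, and no estimate of $\mu$ has been
used.

The bound $j\leq\kappa$ cannot be dropped. In Example 2, no function of finitely many
trajectories can produce an infinite iid sequence of quadruples with the right law under
both $\mu$ and $\mu'$. Such a sequence would determine $\E[(\zeta-\frac12)^4]$, which is
$1/80$ for $\mu$ and $1/144$ for $\mu'$.

\section{Remarks}

\subsection{Rigid laws.}
If $\mu$ is rigid, all the walkers visit the same sites in the same order. So the
conclusion of Theorem \ref{meet}(b) fails whenever $\kappa<\infty$.

Two trajectories identify every rigid law. Indeed, under a non-rigid law, two walks at a
common entrance point have a fixed positive probability of reaching different entrance
points next (see the proof of Proposition \ref{coerc}). So two trajectories determine
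whether $\mu$ is rigid. A rigid law is fixed by the measures $\E[\nu_e;\ \nu_0\in\cdot\,]$,
$e\neq0$, because the unique positive $\nu_e$ equals $1-\nu_0$. These measures are given
by moments of order at most 1.

\subsection{Values of the index.}
Every positive integer occurs as an index. Let $G=\Z\times\bigoplus_{i\geq1}\Z/2\Z$ and
$\alpha>0$. Choose an integer $I\geq1$ with $\P(I>i)=2^{-\alpha i}$, then choose $\xi$
uniformly in the sum of the first $I$ copies of $\Z/2\Z$. Take any $\mu$ for which
$\bar\nu$ is the law of $(1,\xi)$.

Then $\max p^{*n}\leq\sum_i2^{-i}\exp(-n2^{-\alpha i})\leq Cn^{-1/\alpha}$. Also,
$p^{*n}$ gives mass at least $c$ to a set of at most $Cn^{1/\alpha}$ points. So
$|p^{*n}|_j^j$ is of order $n^{-(j-1)/\alpha}$, and $\kappa=1+\lfloor\alpha\rfloor$.

\subsection{Is the environment shared?}
Suppose that $\mu$ is neither rigid nor a point mass. Then $\P_2^\mu$ and
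$\P_1^\mu\otimes\P_1^\mu$ are mutually singular if and only if $\kappa\geq2$.

If $\kappa\geq2$, the proof of Theorem \ref{meet}(a) applies to both measures. The
frequency of blocks in which both walks begin with the step $e$ is $\E[\nu_e^2]$ under
the first and $\bar\nu_e^2$ under the second. These differ for some $e$.

If $\kappa=1$, only the finitely many common sites contribute to the likelihood ratio.
The proof of Theorem \ref{tell}(b) then gives $\P_2^\mu\ll\P_1^\mu\otimes\P_1^\mu$.

\end{document}
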